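# The Contention Cost of Multiuser Diversity in D2D Networks with Spatial Reuse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Channel-aware distributed schedulers use a contention phase of $M$ mini-slots to find device-to-device (D2D) pairs with good channels. We determine how long this phase must be, in the worst case, when several pairs may reuse the band. Consider $N$ pairs on an arbitrary conflict graph, at most $K$ of which can be active together. Their rates are independent and identically distributed with a fixed bounded law whose mean is $\mu$ times its peak. A scheduler that ignores the channels supports the fraction $\mu$ of the stability region. We prove that for every $\epsilon>0$ and all large $N$ and $K$, there are conflict graphs on which no scheduler with $\min\{N^{1-\epsilon},c^K\}$ mini-slots supports a fraction above $\mu+\epsilon$. This holds for collision feedback, even with unlimited computation, full knowledge of the past, unlimited message lengths and help from an access point. Conversely, $\min\{CN,C^K\}$ carrier-sensing mini-slots support the fraction $1-\epsilon$ on every conflict graph, when the graph, the law and the target rates are known. The constants $c,C>1$ depend only on $\epsilon$ and the law. Thus, in the worst case, any diversity gain at all requires $N^{1-o(1)}$ mini-slots, nearly as many as polling every device.

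## I. Introduction

Fading increases the capacity of a wireless network if the scheduler serves each link when its channel is good. A central scheduler needs fresh reports from all devices to do so, which is expensive in a large D2D network. The usual alternative is to open each slot with a short contention phase, in which every pair acts on its own channel state and on what it hears.

Sarikaya, Inaltekin, Alpcan and Evans [1] study this approach for an underlay D2D network in which any two pairs conflict. Their channel-aware distributed scheduler (CADS) maps the weight of each pair to one of $M$ mini-slots. They measure its quality by a *contraction coefficient* $\alpha$, the fraction of the centralized stability region that remains available. In their simulations, CADS recovers most of the diversity gain, while a scheduler with a single contention round recovers almost none.

A main purpose of D2D communication, however, is to let several pairs use the band at once. For static channels, spatial reuse is no obstacle, since carrier sensing achieves the whole stability region on every conflict graph [5], [6]. This raises the question of how many mini-slots are needed to obtain the diversity gain in the presence of spatial reuse. One might expect the gain to grow gradually with $M$. We show that in the worst case it does not.

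Throughout, the rates are independent and identically distributed (iid) with a fixed bounded law, and $\mu$ is the ratio of their mean to their peak. The contributions are the following.

**(a)** We construct conflict graphs with at most $N$ pairs on which a central scheduler serves its active pairs at almost the peak rate, while $N^{1-\epsilon}$ mini-slots give almost no sum-rate gain over ignoring the channels. The result needs no complexity assumption, and it covers every adaptive protocol with collision feedback.

**(b)** We show that $O(N)$ carrier-sensing mini-slots support the fraction $1-\epsilon$ of the stability region. Hence, for $M=N^a$, the worst-case contraction coefficient tends to exactly $\mu$ for every $a<1$, and to $1$ for every $a>1$.

**(c)** We determine the dependence on the number $K$ of pairs that can be active together. With no bound on $N$, $2^{O(K)}$ mini-slots suffice for the fraction $1-\epsilon$, and $2^{\Omega(K)}$ are needed to exceed $\mu+\epsilon$. The topology of [1] is the case $K=1$.

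**(d)** We extend the lower bound to slowly varying channels and to central controllers that probe channels adaptively.

## II. Related Works

For a single collision domain, efficient channel-aware contention is provided by splitting algorithms [2], timers [1], [3] and Fast-CSMA [4]. For general conflict graphs, Yun, Shin and Yi [7] prove that channel-aware CSMA is throughput optimal if its backoff rates are large enough. Their sufficient rate is doubly exponential in $N$, relative to the speed of the channel. For limited backoff rates they give partial guarantees, which include the region of channel-unaware CSMA. Joo, Lin, Ryu and Shroff [8] obtain a topology-dependent fraction by a distributed greedy rule. Our lower bound shows that the channel-unaware guarantee cannot be improved uniformly over conflict graphs with $N^{1-\epsilon}$ mini-slots.

The hardness theorem of Shah, Tse and Tsitsiklis [9] concerns delay and rests on a complexity assumption. Classical lower bounds for distributed graph algorithms do not apply here either, because our devices know the topology and the statistics. Censor-Hillel, Dudeja and Giakkoupis [10] show that such knowledge bypasses several of those bounds.

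The closest negative results known to us are the following. Dughmi, Kalayci and Patel [11] exhibit stochastic packing problems, with activation probability $p$, that have no constant-factor non-adaptive sparsifier of degree $\mathrm{poly}(1/p)$. The standard hard example in that area is a family of disjoint feasible sets of logarithmic size [12]. There, inspecting $N^a$ elements already gives a gain for every $a>0$. Dershowitz, Oshman and Roth [13] prove nearly linear communication bounds for multiparty set disjointness with independent inputs. In our terms, that problem asks for a schedule in which *every* channel is good. We are not aware of an earlier result that excludes all gain up to $N^{1-\epsilon}$ under pairwise conflicts.

Several tools are borrowed. The step from a list-recovery property to a bound on adaptive search follows Yamakawa and Zhandry [14]; see [15] for a communication version. In those works the feasible objects are words of a prescribed code. Here they must be *all* the independent sets of a graph, and constructing such a graph is our main task. Amplifying a gap by passing to tuples is standard in the study of independent sets [16]. Property (B2) below is a rigid-extension bound of the kind used by Shelah and Spencer [17]. The $2^{O(K)}$ scheduler combines the uniform mapping of [1] with the decision-list compression theorem of Lovett, Wu and Zhang [18].

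## III. System Model, Schedulers and Contraction Coefficient

### A. System Model

The D2D pairs are the vertices of a conflict graph $G$. The *reuse factor* of $G$ is the size of its largest independent set. Time is slotted. At the start of a slot, pair $i$ learns its current rate $R_i$. If it transmits and none of its neighbors does, it is *served* at rate $R_i$. Otherwise it receives no service.

The rates are iid over pairs and slots, with a bounded distribution function $F$. We normalize the essential supremum to $1$ and write $\mu=\mathbb E[R_i]>0$. For an underlay network, an example is
$$R_i\ \propto\ \min\{\log(1+Ph_i),R_{\max}\}\cdot\mathbf 1\{Pg_i\le\nu\}.$$
Here $h_i$ is the direct gain, $g_i$ is the gain to the access point (AP), and $\nu$ limits the instantaneous interference of each pair. We impose no further interference constraint.

### B. Stability Region

**Definition 1.** A *centralized policy* maps $\boldsymbol R=(R_i)_i$ to a possibly random independent set $I(\boldsymbol R)$. The *stability region* $\Lambda$ is the set of $\boldsymbol x\ge0$ for which some centralized policy has $\mathbb E[R_i\mathbf 1\{i\in I(\boldsymbol R)\}]\ge x_i$ for all $i$.

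A scheduler *supports* $\boldsymbol x$ if the lower limit of the time-averaged expected service of each pair $i$ is at least $x_i$. This is necessary for stability under arrival rates $\boldsymbol x$. A stationary scheduler that supports $\boldsymbol x$ stabilizes the queues under admissible arrivals of strictly smaller rates [19].

### C. Contention-Based Schedulers

In both definitions below, the pairs know $G$, $F$ and the target rates. They have identities, common randomness and unlimited computing power.

**Definition 2.** A *carrier-sensing scheduler* opens every slot with $M$ mini-slots. In each mini-slot, a pair either signals or listens. A listener learns whether at least one of its neighbors signals. The actions of a pair, including its final decision to transmit, may depend on its own rate and on everything it has heard.

**Definition 3.** An *assisted scheduler* has the following additional abilities.

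1. All queue lengths, and all events of earlier slots, are known to every pair.
2. A signal carries the identity of its sender and a message of unlimited length.
3. In each mini-slot, every pair learns whether none, one or several of its neighbors signal, even if it signals itself. If exactly one does, the pair receives that signal.
4. The AP obtains the same kind of feedback about the set of all pairs, and relays it to everyone at no cost.

We do not charge for the time taken by the mini-slots. If each takes the fraction $\tau$ of a slot, as in [1], then all service rates are further multiplied by $1-M\tau$.

**Definition 4.** The *worst-case contraction coefficient* $\alpha(N,K,M)$ is the supremum of the numbers $\alpha\in[0,1]$ with the following property. For every $G$ with at most $N$ pairs and reuse factor at most $K$, and every $\boldsymbol x\in\Lambda$, some carrier-sensing scheduler with $M$ mini-slots supports $\alpha\boldsymbol x$. The coefficient $\alpha^+(N,K,M)\ge\alpha(N,K,M)$ is defined in the same way with assisted schedulers.

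## IV. The Contraction Coefficient under Spatial Reuse

Our main result is the following.

**Theorem 1.** For every bounded law $F$ as above and every $\epsilon\in(0,1)$, there are constants $c,C>1$ and $n_0$ such that:

(i) $\alpha(N,K,M)\ge\mu$ for all $M\ge0$;

(ii) $\alpha^+(N,K,M)\le\mu+\epsilon$ if $N,K\ge n_0$ and $M\le\min\{N^{1-\epsilon},c^K\}$;

(iii) $\alpha(N,K,M)\ge1-\epsilon$ if $M\ge\min\{CN,C^K\}$.

Part (i) is folklore. The other parts follow from the next two theorems, which are the subjects of Sections V and VI.

**Theorem 2.** For every $F$ and $\epsilon\in(0,1)$ there is a constant $c_0$ with the following property. For all sufficiently large $N$, there are an integer $K_0\le c_0\ln N$ and a conflict graph with at most $N$ pairs and reuse factor at most $K_0$, on which:

(i) some centralized policy has expected sum rate at least $(1-\epsilon)K_0$;

(ii) every assisted scheduler with $M\le N^{1-\epsilon}$ has expected sum rate at most $(\mu+\epsilon)K_0$ in every slot.

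**Theorem 3.** For every $F$ and $\epsilon\in(0,1)$ there is a constant $C$ with the following property. If $G$ has at most $N$ pairs and reuse factor at most $K$, and $\boldsymbol x\in\Lambda$, then a stationary carrier-sensing scheduler with at most $\min\{CN,C^K\}$ mini-slots supports $(1-\epsilon)\boldsymbol x$.

*Proof of Theorem 1.* For (i), let the policy $I$ witness $\boldsymbol x\in\Lambda$. The pairs draw an independent copy $\boldsymbol R'$ of $\boldsymbol R$ from their common randomness and activate $I(\boldsymbol R')$. Pair $i$ has expected service $\mu\,\mathbb P(i\in I)\ge\mu x_i$.

For (ii), apply Theorem 2 with $\epsilon/3$ and $N'=\min\{N,\lfloor e^{K/c_0}\rfloor\}$, so that $K_0\le K$. With $c=e^{1/(2c_0)}$ and $K$ large, we have $M\le (N')^{1-\epsilon/3}$. Let $\boldsymbol x$ be the service vector of the centralized policy. Summing over the pairs shows that $\alpha\boldsymbol x$ can be supported only if
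$$\alpha\le\frac{\mu+\epsilon/3}{1-\epsilon/3}\le\mu+\epsilon.$$
Part (iii) is Theorem 3. ∎

*Interpretation for ON/OFF channels:* Suppose that the direct channels are constant, and that the interference limit allows each pair to transmit with probability $1/2$. On the networks of Theorem 2, a central scheduler finds almost $K_0$ compatible pairs that are allowed to transmit. A fixed schedule contains about $K_0/2$ such pairs. No protocol with $N^{0.99}$ mini-slots serves appreciably more than $K_0/2$ of them.

**Corollary 1.** The bound in Theorem 2(ii) also holds in the following two settings.

(i) A central controller adaptively probes at most $N^{1-\epsilon}$ rates per slot and then selects a schedule.

(ii) The rates are constant over blocks of $T$ slots and iid over blocks, item 1 of Definition 3 applies only at the start of each block, and $T(M+1)\le N^{1-\epsilon}$.

*Proof.* For (i), the probed pair signals alone and the AP relays its rate, so every pair can simulate the controller. For (ii), regard all earlier mini-slots and data phases of the block as mini-slots of the current slot. ∎

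For Bernoulli rates, Corollary 1(i) is a statement about stochastic maximum independent set. If each vertex of a known $N$-vertex graph is present independently with a fixed probability $p$, then $N^{1-\epsilon}$ adaptive vertex queries cannot guarantee an approximation ratio above $p+\epsilon$ for large $N$. The ratio $p$ is trivial.

## V. A Network without Distributed Diversity Gain

We need a network with so many large schedules that one of them has only good channels. At the same time, any $N^{1-\epsilon}$ pairs must overlap substantially with only a few large schedules. We obtain both properties from the cliques of a random graph.

### A. Construction

Choose $\delta\le\epsilon/5$ with $1/\delta$ an integer, and set
$$\lambda=\frac{\delta^2}{4},\qquad \kappa=\frac{\lambda^2}{2},\qquad d=\Big\lceil\frac{\ln(1/\delta)}{\kappa}\Big\rceil,\qquad \theta=\frac\delta d,\qquad c_1=\ln\frac{2}{\mathbb P(R_i>1-\delta)}.$$
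Next choose an integer $\ell$ such that $\lambda\ell$, $\kappa\ell$ and $\theta\ell$ are integers, and put
$$m=(1-\kappa)\ell,\qquad k=\binom\ell d.$$
We take $\ell$ so large that
$$m-d\ge\frac\ell2,\qquad \delta\lambda\ell\ge4,\qquad \delta\binom md\ge2,\qquad \delta^32^{-d}\theta\ell\ge4c_1(d+3).\tag{1}$$
Since $\binom md/k=\prod_{j<d}\frac{m-j}{\ell-j}$, we have
$$2^{-d}k\le\binom md\le(1-\kappa)^dk\le\delta k.\tag{2}$$
All these numbers depend only on $F$ and $\epsilon$. The only growing parameter is an integer $q$, and asymptotic notation refers to $q\to\infty$.

Let $B$ be a random graph on $q$ vertices, in which each edge is present independently with probability $\rho=q^{-2/(\ell-1)}$. The vertices of $B$ are not D2D pairs. Instead, we call each $d$-clique of $B$ a *group*, and assign to it
$$r=\Big\lfloor\frac{\theta\ell\ln q}{4c_1k}\Big\rfloor\tag{3}$$
D2D pairs. **Two pairs, in groups $S$ and $S'$, conflict exactly when $S\cup S'$ is not a clique of $B$.** In particular, pairs in the same group do not conflict.

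This defines a conflict graph $G$ with at most $rq^d$ pairs. A set of pairs is independent exactly when the union of their groups is a clique of $B$. We put $K_0=kr$.

### B. Structure of the Large Schedules

**Lemma 1.** There is a constant $C_1=C_1(\ell)$ such that, with probability $1-o(1)$, the graph $B$ has the following properties.

(B1) It has no clique on $\ell+1$ vertices.

(B2) Any $\kappa\ell+1$ vertices lie together in at most $C_1$ $m$-cliques.

(B3) For no vertex set $A$ with $1\le|A|\le q^{1-\delta}$ is there a sequence of $|A|$ $m$-cliques in which each clique has at least $\lambda\ell$ vertices in $A$ and shares at most $\lambda^2\ell^2$ edges with the union of the earlier ones.

*Proof.* See Appendix A. ∎

By (B1), the reuse factor of $G$ is at most $K_0$. By (2), a schedule with more than $\delta K_0$ pairs covers at least $m$ vertices of $B$. The next lemma shows that a small set of vertices overlaps substantially with few cliques of that size.

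**Lemma 2.** Let $q$ be large and let $B$ satisfy (B2) and (B3). For every vertex set $A$ with $|A|\le q^{1-\delta}$, at most $\ell q^2$ $m$-cliques have $\lambda\ell$ or more vertices in $A$.

*Proof.* See Appendix B. ∎

The key property is the corresponding statement for an arbitrary collection of groups.

**Lemma 3.** Let $q$ be large and let $B$ satisfy (B2) and (B3). For every collection $\mathcal Q$ of at most $q^{(1-3\delta)d}$ groups, fewer than $q^{d+2}$ $m$-cliques contain $\delta\binom md$ or more members of $\mathcal Q$.

*Proof.* See Appendix C. ∎

The exponent $d+2$ does not depend on $\ell$. By contrast, a central scheduler chooses among roughly $q^{\theta\ell}$ nearly maximum schedules.

### C. Performance of Centralized Scheduling

**Lemma 4.** With probability $1-o(1)$ over $B$, some centralized policy on $G$ has expected sum rate at least $(1-3\delta)K_0$.

*Proof.* See Appendix D. ∎

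### D. Performance of Distributed Scheduling

In one mini-slot, every pair may signal, and different pairs hear different things. Nevertheless, the next lemma shows that a mini-slot gives substantial information about only $O(q)$ groups on average. We write $\omega_S\in[0,1]^r$ for the rate vector of group $S$.

**Lemma 5.** Let $B$ satisfy (B1). Fix an assisted scheduler with $M$ mini-slots, a slot, the past, and all random choices of the scheduler. There is a procedure that examines the groups adaptively and declares some of them *exposed*, one at a time, with the following properties.

(E1) At every stage, conditionally on what the procedure has seen, the vectors $\omega_S$ of the unexposed groups are independent. Each has density at most $2$ with respect to its original law.

(E2) The procedure ends with a clique $Z$ of $B$ that contains the group of every served pair. All groups contained in $Z$ are exposed.

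(E3) The expected number of exposed groups is at most $4q(M+1)+k$.

*Proof.* See Appendix E. ∎

By Lemma 3, only a few large cliques ever accumulate many exposed groups. When a clique first does so, its remaining groups are still very unlikely to have unusually good channels. Appendix F makes this precise and proves Theorem 2.

## VI. Near-Optimal Carrier-Sensing Schedulers

The schedulers of Theorem 3 treat each connected component separately. They are mixtures of schedulers with fixed weights $w_i\ge0$, each of which has three steps.

1. Each pair maps the quantile of its rate to a uniformly distributed label of $b$ bits, where $b$ is a constant.
2. A predetermined set of label bits is relayed to a fixed pair, the *root*.
3. The root selects a schedule of large weight and broadcasts its choice.

Relaying all the labels takes $O(N)$ mini-slots. For the bound $C^K$, we show that $2^{O(K)}$ label bits usually determine the maximum-weight schedule. A *rule of width $W$* prescribes the values of at most $W$ bits.

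**Lemma 6** (Lovett, Wu and Zhang [18]). Consider a finite ordered list of rules of width $W$, applied to independent uniform bits, such that some rule is always satisfied. For every $\zeta\in(0,1)$, there is a set of at most $64^W/\zeta^3$ rules that contains the first satisfied rule with probability at least $1-\zeta$.

Appendix G recalls the short argument of [18] for this form of the lemma, and then proves Theorem 3.

## VII. Conclusion

For iid bounded rates on arbitrary conflict graphs, we determined the worst-case length of contention needed for multiuser diversity. It is $N^{1-o(1)}$ in terms of the number of pairs and $2^{\Theta(K)}$ in terms of the reuse factor. These orders are the same for every fixed target fraction strictly between $\mu$ and $1$. A short contention phase can therefore guarantee a diversity gain only under assumptions on the topology, such as the single collision domain of [1].

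The lower bound is asymptotic, with very large constants, and we do not claim that its conflict graphs arise from planar path loss. It does not cover unbounded rates or receivers that measure the exact sum of the incoming powers. The schedulers of Section VI economize on mini-slots but not on computation.

## Appendix A: Proof of Lemma 1

Define
$$f(u)=\frac{u(\ell-u)}{\ell-1},\qquad\text{so that}\qquad q^u\rho^{\binom u2}=q^{f(u)}.$$

*(B1).* The expected number of $(\ell+1)$-cliques is at most $q^{f(\ell+1)}\le1/q$.

*(B2).* Let $j=2\ell^2$ and $C_1=m!\,j^m$. The sunflower lemma [20] states that among more than $m!(j-1)^m$ distinct $m$-sets there are $j$ whose pairwise intersections all equal one set, the *core*. If (B2) fails, then $B$ contains $j$ such $m$-cliques, with a core of some size $u$ satisfying $\kappa\ell<u<m$.

Such a configuration has $u+j(m-u)$ vertices and $\binom u2+j\big(\binom m2-\binom u2\big)$ edges. Its expected number of copies is therefore at most $q^{f(u)-j(f(u)-f(m))}$. Now $f(u)\le\ell$, and
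$$f(u)-f(m)=\frac{(m-u)(u-\kappa\ell)}{\ell-1}\ge\frac1\ell .$$
So this expectation is at most $q^{-\ell}$ for each $u$.

*(B3).* Fix $n=|A|$. There are at most $q^n$ choices of $A$. Given $A$, there are at most $n^{\lambda\ell}q^{m-\lambda\ell}\le q^{m-\delta\lambda\ell}$ choices for each vertex set in the sequence. A sequence with the stated overlaps requires at least $n\big(\binom m2-\lambda^2\ell^2\big)$ distinct edges. Hence the probability of a violation of size $n$ is at most $q^{n(1+e)}$, where
$$e=f(m)-\delta\lambda\ell+\frac{2\lambda^2\ell^2}{\ell-1}\le(\kappa-\delta\lambda+3\lambda^2)\ell\le-\frac{\delta\lambda\ell}2\le-2.$$
Here we used $f(m)\le\kappa\ell$, then $\kappa=\lambda^2/2$ and $7\lambda\le\delta$, and finally (1). The sum of $q^{-n}$ over $n\ge1$ is $o(1)$. ∎

## Appendix B: Proof of Lemma 2

For real $n\ge0$, let $\varphi(n)$ be the maximum, over $|A|\le n$, of the number of $m$-cliques with at least $\lambda\ell$ vertices in $A$. Then $\varphi(n)=0$ for $n<1$. We show that
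$$\varphi(n)\le\varphi(nq^{-1/\ell})+q^2\qquad\text{for }n\le q^{1-\delta}.\tag{4}$$
Applying (4) $\ell$ times proves the lemma.

Fix a nonempty $A$ with $|A|\le n$, and let $\mathcal F$ be the family of $m$-cliques with at least $\lambda\ell$ vertices in $A$. Select members of $\mathcal F$ one after another, each sharing at most $\lambda^2\ell^2$ edges with the union of the earlier ones, until this is no longer possible. By (B3), fewer than $|A|$ cliques are selected.

Let $H$ be the graph formed by the edges of the selected cliques. Its degree sum is at most $\ell^2n$. Every $X\in\mathcal F$ has more than $\lambda^2\ell^2$ edges in $H$. For an unselected $X$ this is because the selection stopped, and for a selected $X$ it is because $\binom m2>\lambda^2\ell^2$.

Let $A'$ be the set of vertices whose degree in $H$ is at least $\ell^2q^{1/\ell}$. Then $|A'|\le nq^{-1/\ell}$. So at most $\varphi(nq^{-1/\ell})$ members of $\mathcal F$ have $\lambda\ell$ or more vertices in $A'$.

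Consider any other $X\in\mathcal F$. At most $\lambda^2\ell^2/2$ of its edges lie inside $A'$. Hence more than $\lambda^2\ell^2/2=\kappa\ell^2$ of its edges in $H$ have an endpoint outside $A'$. As $|X|\le\ell$, some $v\in X\setminus A'$ has at least $\kappa\ell$ $H$-neighbors in $X$.

There are at most $q(\ell^2q^{1/\ell})^{\kappa\ell}$ ways to choose a vertex $v\notin A'$ together with $\kappa\ell$ of its $H$-neighbors. By (B2), each choice lies in at most $C_1$ $m$-cliques. The number of such $X$ is thus at most $C_1\ell^{2\kappa\ell}q^{1+\kappa}\le q^2$ for large $q$. This proves (4). ∎

## Appendix C: Proof of Lemma 3

Let $\mathcal F$ be the family of $m$-cliques that contain at least $\delta\binom md$ members of $\mathcal Q$, and suppose that $|\mathcal F|\ge q^{d+2}$. Draw $X$ uniformly from $\mathcal F$. Then draw $v_1,\dots,v_d$ uniformly from $X$ without replacement, and put $T_j=\{v_1,\dots,v_j\}$. By the definition of $\mathcal F$,
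$$\mathbb P(T_d\in\mathcal Q)\ge\delta.\tag{5}$$

For a vertex set $T$, let $D(T)$ be the number of members of $\mathcal F$ that contain $T$. When $D(T)>0$, define
$$A_T=\{v\notin T:\ D(T\cup\{v\})\ge\ell q^{-(1-\delta)}D(T)\}.$$
Since $\sum_{v\notin T}D(T\cup\{v\})\le\ell D(T)$, we have $|A_T|\le q^{1-\delta}$. Call step $j$ *heavy* if $v_j\in A_{T_{j-1}}$.

*Heavy steps are rare.* Fix $j$, and apply Lemma 2 to the at most $q^{d-1}$ sets $A_T$ with $|T|=j-1$. At most $\ell q^{d+1}\le(\ell/q)|\mathcal F|$ cliques have $\lambda\ell$ or more vertices in one of these sets. Given any other $X$, and given $T_{j-1}$, the vertex $v_j$ is uniform over at least $m-d\ge\ell/2$ vertices. Fewer than $\lambda\ell$ of them lie in $A_{T_{j-1}}$. So step $j$ is heavy with probability at most $2\lambda+\ell/q$. By Markov's inequality,
$$\mathbb P(\text{more than }\delta d\text{ steps are heavy})\le\frac{2\lambda+\ell/q}{\delta}=\frac\delta2+o(1).\tag{6}$$

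*Without many heavy steps, $T_d$ is unlikely to be in $\mathcal Q$.* The sequence $D(T_j)$ starts at $|\mathcal F|$ and never increases. Each step that is not heavy multiplies it by at most $\ell q^{-(1-\delta)}<1$. So if at most $\delta d$ steps are heavy, then
$$D(T_d)\le\ell^dq^{-(1-2\delta)d}|\mathcal F|.$$
For every group $S$ we have $\mathbb P(T_d=S)\le D(S)/|\mathcal F|$. Therefore
$$\mathbb P(T_d\in\mathcal Q\text{ and at most }\delta d\text{ steps are heavy})\le|\mathcal Q|\,\ell^dq^{-(1-2\delta)d}\le\ell^dq^{-\delta d}.\tag{7}$$

For large $q$, (6) and (7) contradict (5). The required size of $q$ does not depend on $\mathcal Q$. ∎

## Appendix D: Proof of Lemma 4

For this proof, attach $r$ independent rates to every $d$-set of vertices, whether or not it is a clique. Call the set *strong* if all these rates exceed $1-\delta$. By (3), this has probability
$$s\ge e^{-c_1r}\ge q^{-\theta\ell/(4k)}.$$

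Let $L=(1-\theta)\ell$, and let $Y$ be the number of $L$-cliques of $B$ all of whose $d$-subsets are strong. Two independent uniform $L$-sets share exactly $u$ vertices with probability $O(q^{-u})$. Hence, taking expectations over both $B$ and the rates,
$$\frac{\mathbb E[Y^2]}{\mathbb E[Y]^2}\le1+\sum_{u=1}^LO(q^{-u})\,\rho^{-\binom u2}s^{-\binom ud}=1+\sum_{u=1}^LO\Big(q^{-f(u)}s^{-\binom ud}\Big).$$
For $u\le L$ we have $f(u)\ge\theta u$ and $\binom ud\le ku/\ell$. So the $u$th term is $O(q^{-3\theta u/4})$, and $\mathbb P(Y>0)\ge\mathbb E[Y]^2/\mathbb E[Y^2]=1-o(1)$. By Markov's inequality, $\mathbb P(Y>0\mid B)\ge1-\delta$ with probability $1-o(1)$ over $B$.

When $Y>0$, the central scheduler activates all pairs in all groups of one such clique. A uniform $d$-subset of an $\ell$-set avoids $\theta\ell$ given elements with probability at least $1-d\theta=1-\delta$. Thus $\binom Ld\ge(1-\delta)k$, and the expected sum rate is at least $(1-\delta)^3kr\ge(1-3\delta)K_0$. ∎

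## Appendix E: Proof of Lemma 5

Regard the data phase as mini-slot $M+1$, in which signalling means transmitting. Say that a group signals if at least one of its pairs does.

*The procedure.* Suppose that the feedback of every pair in all earlier mini-slots has been reconstructed. The current signals and messages of group $S$ are then a known function of $\omega_S$.

For each vertex $v$ of $B$, scan the groups that contain $v$ in a fixed order, and ask each whether it signals. Stop the scan after the second positive answer, or when no group is left. Whenever a group $S$ answers positively, read $\omega_S$.

These scans determine all feedback in the current mini-slot. To see this, consider a pair in group $S$. Let $V_S$ be the set of vertices outside $S$ that are non-adjacent in $B$ to some vertex of $S$. Since all groups are cliques, the neighbors of this pair in $G$ are exactly the pairs whose groups meet $V_S$. There are two cases.

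- If the scan of some $v\in V_S$ has two positive answers, then several neighbors signal.
- Otherwise, every signalling group that meets $V_S$ has been found, and its rates have been read. So all signalling neighbors and their messages are known.

The same argument, with all vertices in place of $V_S$, gives the feedback of the AP. The reconstruction therefore continues through mini-slot $M+1$.

Declare a group exposed as soon as it answers positively, or as soon as the set of rate vectors consistent with its negative answers has original probability below $1/2$. Each question exposes at most one group.

*(E2).* Let $U$ be the set of vertices whose scan in mini-slot $M+1$ has a positive answer. It is the union of the transmitting groups. Let $Z$ be the set of vertices of $U$ that are adjacent to all other vertices of $U$. Then $Z$ is a clique. If a pair in $S$ is served, then $S\subseteq U$ and $U\cap V_S=\emptyset$, so $S\subseteq Z$. As its last step, the procedure declares the remaining groups in $Z$ exposed, one at a time. By (B1), there are at most $k$ of them.

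*(E1).* Each question is determined by the earlier observations and concerns a single vector $\omega_S$. So, given the observations, the vectors that have not been read are independent, and each has its original law conditioned on its own negative answers. For an unexposed group, the conditioning event has probability at least $1/2$.

*(E3).* Fix a group $S$ and condition on the rates of all other groups. As long as $S$ answers negatively, the questions put to it form a fixed sequence. Let $y$ be the probability that $\omega_S$ gives a positive answer to some question of this sequence. This is also the conditional probability that $S$ ever answers positively.

If $y\le1/2$, the scans expose $S$ only when it answers positively. If $y>1/2$, they expose it with probability at most $1<2y$. In both cases the probability of exposure during the scans is at most $2y$.

Average over the other rates and sum over $S$. There are at most $2q(M+1)$ positive answers in total, so the scans expose at most $4q(M+1)$ groups in expectation. The last step adds at most $k$. ∎

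## Appendix F: Proof of Theorem 2

Given $N$, let $q$ be the largest integer with $rq^d\le N$, where $r$ is given by (3). For large $N$, the number $q$ is large and $N\le q^{d+1}$. Fix a graph $B$ that satisfies the conclusions of Lemmas 1 and 4.

The network has at most $N$ pairs. Its reuse factor is at most $K_0=kr\le c_0\ln N$, where $c_0=\theta\ell/(4c_1)$. Part (i) follows from Lemma 4.

For part (ii), fix a slot and condition on the past and on all random choices of the scheduler. The current rates are independent of these. Run the procedure of Lemma 5. All estimates below are uniform in the scheduler and in the conditioning.

*Step 1: few groups are exposed.* Put $Q=q^{(1-3\delta)d}$. We have $M\le N^{1-5\delta}\le q^{(1-5\delta)d+1}$ and $2\delta d\ge3$. By (E3), the expected number of exposed groups is $O(q^{(1-5\delta)d+2})=O(Q/q)$. So with probability $1-o(1)$, at most $Q$ groups are exposed.

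*Step 2: few cliques are marked.* Put $t=\lceil\delta\binom md\rceil$. We *mark* an $m$-clique at the moment when the $t$th of its groups is exposed, provided that at most $Q$ groups are exposed in total at that moment. Apply Lemma 3 to the first $\lfloor Q\rfloor$ exposed groups, or to all of them if there are fewer. It shows that fewer than $q^{d+2}$ cliques are ever marked.

*Step 3: marked cliques have few lucky groups.* Call a group *lucky* if the average of its $r$ rates exceeds $\mu+\delta$. By Hoeffding's inequality, the original probability of this event is at most $p=e^{-2\delta^2r}$. For large $q$, (3) gives $r\ge\theta\ell\ln q/(8c_1k)$, and (2) gives $t\ge\delta2^{-d}k$. By (1),
$$p^t\le q^{-\delta^32^{-d}\theta\ell/(4c_1)}\le q^{-(d+3)}.$$

Fix an $m$-clique $X$, and condition on the observations up to the moment when it is marked. Exactly $t$ of its groups are exposed at that moment. By (E1), its other groups are lucky independently, each with probability at most $2p$. If $X$ has $2t$ or more lucky groups, then at least $t$ of them are among these other groups. Hence
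$$\mathbb P(X\text{ is marked and has at least }2t\text{ lucky groups})\le\mathbb P(X\text{ is marked})\binom kt(2p)^t.$$
Sum over $X$ and use Step 2. The probability that some marked clique has at least $2t$ lucky groups is at most $q^{d+2}\cdot4^kq^{-(d+3)}=o(1)$.

*Step 4: the sum rate.* Suppose that at most $Q$ groups are exposed and that no marked clique has $2t$ or more lucky groups. We claim that the clique $Z$ in (E2) contains at most $3\delta k$ lucky groups.

If $|Z|<m$, then by (2) it contains at most $\delta k$ groups in all. If $|Z|\ge m$, then every $m$-subset of $Z$ is marked, because all its groups are exposed. By (1), each such subset has fewer than $2t\le3\delta\binom md$ lucky groups. Averaging over these subsets shows that at most the fraction $3\delta$ of the groups in $Z$ is lucky. Since $Z$ contains at most $k$ groups, the claim follows.

Every served pair belongs to a group in $Z$. A lucky group contributes at most $r$ to the sum rate, and any other group contributes at most $(\mu+\delta)r$. So with probability $1-o(1)$, the sum rate is at most
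$$(\mu+\delta)kr+3\delta kr=(\mu+4\delta)K_0.$$
The sum rate never exceeds $K_0$. For large $N$, its expectation is therefore at most $(\mu+5\delta)K_0\le(\mu+\epsilon)K_0$. ∎

## Appendix G: Proofs of Lemma 6 and Theorem 3

### A. Proof of Lemma 6, following [18]

Let $E_j$ be the event that rule $j$ is the first satisfied rule, and let $p_j=\mathbb P(E_j)$. Let $\sigma$ be a random partial assignment that independently leaves each bit free with probability $1/2$, and otherwise gives it a uniform value. Call $j$ *possible* for $\sigma$ if some completion of $\sigma$ lies in $E_j$. Let $a_j$ be the probability that $j$ is possible.

If $j$ is possible for $\sigma$, extend $\sigma$ to $\sigma'$ by setting the free bits of rule $j$ as that rule prescribes. Then $j$ is the first rule that is already satisfied by the assigned bits of $\sigma'$. Indeed, a completion of $\sigma$ in $E_j$ extends $\sigma'$ and satisfies no earlier rule.

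So $\sigma'$ determines $j$, and each $\sigma'$ arises from at most $2^W$ choices of $(\sigma,j)$. Also $\mathbb P(\sigma)\le2^W\mathbb P(\sigma')$. It follows that $\sum_ja_j\le4^W$.

Two independent completions of $\sigma$ are uniform strings with correlation $1/2$ in each coordinate. By the hypercontractive small-set expansion inequality [21, Ch. 9], both lie in a given set of measure $p_j$ with probability at most $p_j^{4/3}$. The Cauchy–Schwarz inequality now gives
$$p_j^2\le a_j\,\mathbb E\big[\mathbb P(E_j\mid\sigma)^2\big]\le a_jp_j^{4/3}.$$
Hence $\sum_jp_j^{2/3}\le4^W$. Keep the rules with $p_j\ge\zeta^3/64^W$. There are at most $64^W/\zeta^3$ of them, and the others have total probability at most $(\zeta/4^W)\sum_jp_j^{2/3}\le\zeta$. ∎

### B. Proof of Theorem 3

*Reduction to fixed weights.* For $\boldsymbol w\ge0$, let $\Phi(\boldsymbol R)$ be the maximum of $\sum_{i\in I}w_iR_i$ over independent sets $I$. Then $\boldsymbol w\cdot\boldsymbol x\le\mathbb E[\Phi(\boldsymbol R)]$ for every $\boldsymbol x\in\Lambda$. It suffices to construct, for each $\boldsymbol w$, a stationary scheduler within the mini-slot budget whose expected weighted service is at least $(1-\epsilon/2)\mathbb E[\Phi(\boldsymbol R)]$.

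Indeed, the nonnegative vectors supported by stationary schedulers within the budget form a downward closed set. This set is convex, because the pairs have common randomness. By the separating hyperplane theorem, its closure contains $(1-\epsilon/2)\boldsymbol x$. So the set itself contains $(1-\epsilon)\boldsymbol x$.

The function $\Phi$ is additive over connected components, and the components can run in parallel. We may therefore assume that $G$ is connected.

*Labels.* Put $\eta=\epsilon/6$, and choose $b$ with $2^{-b}\le\eta\,\mathbb P(R_i>1-\eta)$. Using private randomness at the atoms of $F$, pair $i$ generates a uniform $U_i\in(0,1)$ with $R_i=F^{-1}(U_i)$. Its label is $u_i=\lfloor2^bU_i\rfloor$, which consists of $b$ independent uniform bits. Put
$$\tilde R_i=F^{-1}(2^{-b}u_i)\le R_i,\qquad\text{where }F^{-1}(0)=0.$$
For $0\le z<1-\eta$,
$$\mathbb P(\tilde R_i>z)\ge\mathbb P(R_i>z)-2^{-b}\ge(1-\eta)\,\mathbb P(R_i>z).$$
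So $\tilde R_i$ stochastically dominates $(1-\eta)\xi_iR_i$, where the $\xi_i$ are independent Bernoulli variables with mean $1-\eta$. The function $\Phi$ is increasing. Evaluating these dominated rates on a schedule that is optimal for $\boldsymbol R$ gives
$$\mathbb E[\Phi(\tilde{\boldsymbol R})]\ge(1-\eta)^2\,\mathbb E[\Phi(\boldsymbol R)].\tag{8}$$

*Relaying.* Fix a root and a breadth-first search tree of $G$, of depth $D$. Clearly $D\le N$. Also $D\le2K$, since alternate vertices of a shortest path are independent. A signal represents the bit $1$, and silence represents $0$.

To collect $n$ predetermined bits, the pair at depth $h\ge1$ on the tree path of the $j$th bit sends it in mini-slot $D+3j-h$. Simultaneous senders have distinct depths that are congruent modulo $3$. The parent of a sender at depth $h$ has neighbors only at depths $h-2$, $h-1$ and $h$. So it hears that sender alone, and it is not sending itself.

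To broadcast $n'$ bits afterwards, all pairs at depth $h$ send the $j$th bit in mini-slot $3j+h$ of the broadcast. In that mini-slot, a pair at depth $h+1$ hears only pairs at depth $h$, which all send the same bit. The two operations together take at most $2D+3(n+n')$ mini-slots.

*The bound $CN$.* The root collects all labels and broadcasts the indicator vector of an independent set that attains $\Phi(\tilde{\boldsymbol R})$. This takes at most $(3b+5)N$ mini-slots. Since $R_i\ge\tilde R_i$, (8) gives the required weighted service.

*The bound $C^K$.* Create one rule for each independent set $I$ and each assignment of labels to its members. The rule is satisfied if those members have those labels. Its value is the resulting sum $\sum_{i\in I}w_i\tilde R_i$. Order the rules by decreasing value. They have width $bK$, the rule for $I=\emptyset$ is always satisfied, and the first satisfied rule has value $\Phi(\tilde{\boldsymbol R})$.

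Apply Lemma 6 with $\zeta=\eta\mu$, and keep at most $J=64^{bK}/\zeta^3$ rules. The root collects the at most $bKJ$ bits that occur in the kept rules. It selects the first satisfied kept rule, if there is one, and announces its choice with at most $J$ bits. The pairs of that rule transmit. This takes at most $4K+3(bK+1)J\le C^K$ mini-slots, for a constant $C$ that depends only on $F$ and $\epsilon$.

Let $\Theta$ be the maximum of $\sum_{i\in I}w_i$ over independent sets. Then $\Phi(\tilde{\boldsymbol R})\le\Theta$ and $\mathbb E[\Phi(\boldsymbol R)]\ge\mu\Theta$. The first satisfied rule of the full list is kept with probability at least $1-\eta\mu$. By (8), the expected weighted service is therefore at least
$$\mathbb E[\Phi(\tilde{\boldsymbol R})]-\eta\mu\Theta\ge(1-3\eta)\,\mathbb E[\Phi(\boldsymbol R)]=(1-\epsilon/2)\,\mathbb E[\Phi(\boldsymbol R)].$$
This completes the proof. ∎
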